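# Nearly Tight Lower Bounds on Neural Complexity for Representing Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous piecewise linear (CPWL) function with $q$ convex pieces can be represented by a ReLU network of logarithmic depth and quadratic size. Counting coefficients only shows that linear size is necessary, and linear size is known to suffice in the plane. We prove that the quadratic bound on the number of parameters is essentially optimal. There are CPWL functions with $q$ pieces, $\mathcal O(\log q)$ inputs and $\mathcal O(\log q)$ linear components for which every ReLU network of polylogarithmic depth needs $q^2/\operatorname{polylog}q$ nonzero parameters. The bound allows arbitrary real weights, skip connections and any uniform error below $1/2$. In a fixed dimension $n$, the exponent is $2-\mathcal O(1/n)$. These results count pieces as Chen, Garudadri and Rao do, so pieces may overlap. For pieces with disjoint interiors we obtain the exponent $4/3$ in dimension eight. The lower bounds come from showing that the pseudo-dimension of CPWL functions with $q$ pieces is nearly quadratic in $q$. They also show that the published bilinear max-min construction is incorrect in general, and that no sparse network of polylogarithmic depth achieves its size.

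## 1 Introduction

Networks of rectified linear units (ReLUs) compute exactly the CPWL functions (Arora et al., 2018). One line of research starts from a network and counts the pieces it can produce (Montúfar et al., 2014). Another starts from a function and asks how large a network must be to represent it. The first answers to this question were exponential in the number of pieces or in the input dimension (He et al., 2020; Hertrich et al., 2021).

Chen et al. (2022) gave much smaller bounds. For a function on $\mathbb R^n$ with $q$ pieces and $k$ distinct linear components, they proposed a sparse network of depth $\mathcal O(\log q)$ with $\mathcal O(kq)$ hidden neurons, which is at most $\mathcal O(q^2)$. As the limitation of their work, they pointed to the absence of tight lower bounds beyond dimension one.

There are good reasons to expect a nearly linear answer in low dimension. The linear components have only $k(n+1)\le q(n+1)$ coefficients. Convex functions need only $\mathcal O(nq)$ network parameters. In the plane, every CPWL function can be represented with two hidden layers and $\mathcal O(q)$ parameters (Zanotti, 2025a).

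We show that this expectation is wrong. Even when the linear components are fixed in advance and very few, the way in which $q$ pieces fit together can store nearly $q^2$ independent bits. A network that represents the function has to store them too.

### 1.1 Key results and contributions

**A nearly quadratic lower bound.** In dimension $\mathcal O(\log q)$, the worst-case number of nonzero parameters at polylogarithmic depth is $q^2$ up to logarithmic factors. For sparse networks, the same is true of the number of hidden neurons. Table 1 summarizes the bounds.

**Fixed dimension.** In dimension $n$, we obtain the exponent $2-\mathcal O(1/n)$. Hence no exponent below two is valid at polylogarithmic depth, even if the constant may depend arbitrarily on $n$.

**Pieces with disjoint interiors.** The exponent is at least $4/3$ in $\mathbb R^8$. The linear parameter bound for the plane therefore does not extend to higher dimensions.

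**Pseudo-dimension.** In dimension $\mathcal O(\log q)$, functions with $q$ pieces have pseudo-dimension $q^2$ up to logarithmic factors. For convex functions it is nearly linear.

**A correction to the max-min representation.** The formula behind the bilinear bound fails for general convex pieces, and no max-min circuit of comparable size can replace it. We give a different proof of the quadratic upper bound.

| Quantity | Elementary lower bound | This paper | Upper bound |
|---|---|---|---|
| Nonzero parameters | $\tilde\Omega(q)$ | $\tilde\Omega(q^2)$ | $\tilde{\mathcal O}(q^2)$ |
| Hidden neurons, polylogarithmic fan-in | $\tilde\Omega(q)$ | $\tilde\Omega(q^2)$ | $\mathcal O(q^2)$ |
| Hidden neurons, any fan-in | $\tilde\Omega(\sqrt q)$ | $\tilde\Omega(q)$ | $\mathcal O(q^2)$ |
| Pseudo-dimension | $\tilde\Omega(q)$ | $\tilde\Omega(q^2)$ | $\tilde{\mathcal O}(q^2)$ |

*Table 1: Worst-case bounds for $q$ pieces when $n\ge 6\log q$ and both $n$ and the depth are polylogarithmic in $q$.*

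## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are to base two, and a tilde hides powers of $\log q$. We use the definition of pieces in Chen et al. (2022).

**Definition 1.** A function $p\colon\mathbb R^n\to\mathbb R$ is *CPWL with at most $q$ pieces* if $\mathbb R^n$ is the union of at most $q$ closed convex sets on each of which $p$ is affine. Its *linear components* are the affine functions that agree with $p$ on a nonempty open set.

The sets in Definition 1 may overlap. We say so explicitly when we require disjoint interiors.

**Definition 2.** A *ReLU network* is a directed acyclic graph with $n$ inputs, $h$ hidden neurons and one output. Each hidden neuron applies $\sigma(t)=\max(0,t)$ to an affine function of its predecessors, and the output is an affine function of its predecessors. The *depth* $l\ge1$ is the length of a longest path. The *size* $s$ is the number of nonzero weights and biases.

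Definition 2 includes multi-layer perceptrons as well as residual and densely connected networks.

**Definition 3.** A family of functions *shatters* a finite set $S\subset\mathbb R^n$ if, for every $O\subseteq S$, it has a member $p_O$ that equals $0$ on $O$ and $1$ on $S\setminus O$.

The *pseudo-dimension* of a family is the VC-dimension of the sets $\{(x,t):p(x)>t\}$. It is at least the cardinality of any shattered set.

## 3 Lower bounds on neural complexity for representing CPWL functions

### 3.1 Bounds in prior work

Arora et al. (2018) gave a tight bound for $n=1$ and one hidden layer. Besides the upper bounds mentioned in Section 1, width $\mathcal O(k^{n+1})$ suffices in fixed dimension (Koutschan et al., 2023), and Zanotti (2025b) showed that the number of pieces can be nearly this large. Brandenburg et al. (2025) trade depth for width when the pieces form a regular complex. Brunck et al. (2026) proved that two hidden layers always suffice if the size is unrestricted.

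For a generic maximum of $q$ affine functions, counting degrees of freedom gives $s\ge q(n+1)$. To our knowledge, no lower bound polynomially larger than $nq$ was known for networks of logarithmic depth.

The closest results come from discrete geometry. Consider a finite set in $\mathbb R^n$ whose every bipartition is separated by two disjoint unions of $q$ convex sets. Alon and Smorodinsky (2025) showed that it has $\mathcal O(nq^2\log q)$ points, and W. Chen et al. (2025) constructed such sets with order $q^2$ points. In that problem the convex sets need not cover the space, and there is no continuous function. These two requirements are the main difficulty here.

### 3.2 Nearly tight lower bounds

We state the results here and defer the proofs to Appendix B.

**Theorem 1.** *There is a constant $c>0$ with the following property. For all sufficiently large $q$ and every $n\ge6\log q$, there is a CPWL function $p\colon\mathbb R^n\to[0,1]$ with at most $q$ pieces and $\mathcal O(\log q)$ linear components such that every ReLU network that differs from $p$ by less than $1/2$ at every point satisfies*
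$$
s\,l\ \ge\ \frac{c\,q^2}{\log^{14}q}. \tag{1}
$$

At polylogarithmic depth, (1) gives $s=\tilde\Omega(q^2)$. If the fan-in is also polylogarithmic, it gives $h=\tilde\Omega(q^2)$. Taking $n=\lceil6\log q\rceil$ and using $s\le(h+1)(h+n+1)$, we get $h=\tilde\Omega(q)$ for any fan-in. The next bound shows that the first two conclusions are tight.

**Proposition 1.** *Every CPWL function on $\mathbb R^n$ with at most $q\ge2$ pieces has the form*
$$
p=\max_{i\in[q]}\min_{j\in[q]}\theta_{ij} \tag{2}
$$
*with affine functions $\theta_{ij}$. It is represented by a multi-layer perceptron with $l\le2\lceil\log q\rceil+1$, $h=\mathcal O(q^2)$, fan-in at most $\max(n,6)$, and $s=\mathcal O(nq^2)$. The class of these functions has pseudo-dimension $\mathcal O(nq^2\log q)$.*

The bounds on $l$ and $h$ are those of Theorem 1 in Chen et al. (2022). We prove them by a standard separation argument because the original proof has a gap, which is explained in Section 4.1.

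The exponent also approaches two when the dimension is a large constant.

**Theorem 2.** *There is a constant $C$ such that, for every fixed $n\ge14$, some CPWL functions on $\mathbb R^n$ with at most $q$ pieces and $\mathcal O_n(q^{28/n})$ linear components require $s\,l=\Omega_n(q^{2-C/n})$.*

Superlinear growth does not depend on overlaps between pieces.

**Theorem 3.** *Some CPWL functions on $\mathbb R^8$ with at most $q$ pieces whose interiors are pairwise disjoint require $s\,l=\Omega(q^{4/3}/\log^2q)$.*

Theorems 2 and 3 also allow any error below $1/2$. All three theorems follow from a geometric statement that does not involve networks.

**Theorem 4.** *For all sufficiently large $q$, CPWL functions with at most $q$ pieces shatter*

*(a) $\Omega(q^2/\log^{12}q)$ points in some dimension $n\le6\log q$, with values in $[0,1]$ and linear components from one list of $\mathcal O(\log q)$ affine functions;*

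*(b) $\Omega_n(q^{2-C'/n})$ points in any fixed dimension $n\ge14$, with $\mathcal O_n(q^{28/n})$ linear components, where $C'$ is an absolute constant;*

*(c) $\Omega(q^{4/3})$ points in $\mathbb R^8$, with pieces whose interiors are pairwise disjoint.*

Part (a) and Proposition 1 determine the pseudo-dimension up to logarithmic factors. The construction does not rely on high precision. In part (a), the shattered points lie in $\{0,1\}^n$, and the linear components have coefficients of magnitude $\mathcal O(\log q)$.

The passage from shattering to network size is standard.

**Lemma 1.** *Let $\{p_O\}_{O\subseteq S}$ shatter a set $S\subset\mathbb R^n$ of $N\ge n$ points, with $N$ sufficiently large. For all but a $2^{-N/2}$ fraction of the sets $O$, every network that differs from $p_O$ by less than $1/2$ on $S$ satisfies $s\,l=\Omega(N/\log^2N)$. If the parameters come from a fixed set of $Q$ numbers, the same statement holds with $s=\Omega(N/\log(QN))$ at every depth.*

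Thus the restriction on depth can be dropped when the weights have polylogarithmically many bits.

### 3.3 Limitations

Our proofs of Theorems 1 and 2 use overlapping pieces. For disjoint interiors, we only place the exponent between $4/3$ and $2$. We prove nothing about the number of cells in a face-to-face polyhedral complex, which can be larger.

The tight bounds concern parameters, and neurons of sparse networks. For neurons of dense networks, Table 1 leaves a gap. With both unrestricted depth and unrestricted precision, (1) gives only $s=\tilde\Omega(q)$ and, for $n=\lceil 6\log q\rceil$, $h=\tilde\Omega(q^{2/3})$.

The families are explicit, but their hard members are found by counting. We have not optimized the constants or the powers of $\log q$.

## 4 Pieces and linear components have different implications on size

### 4.1 The max-min representation

Let $f_1,\dots,f_k$ be the linear components of $p$, and let $\mathcal Q$ be a family of pieces. Citing Tarela and Martínez (1999), Chen et al. (2022) build their network from the formula
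$$
p=\max_{\mathcal X\in\mathcal Q}\ \min\{f_i: f_i\ge p\text{ on }\mathcal X\}. \tag{3}
$$
This formula is valid if the linear components keep a fixed order on every piece (Ovchinnikov, 2002). Xu et al. (2016) also refine the pieces before using it.

For arbitrary convex pieces, (3) fails. Let $p(x,y)=\min(0,|x|+|y|-1)$ and let $\mathcal Q$ contain the half-plane $\{x\ge1\}$. The only linear component that is nonnegative on this half-plane is $0$. The right-hand side of (3) is therefore nonnegative everywhere, whereas $p(0,0)=-1$.

One might hope to repair (3) by choosing the pieces well or by nesting more maxima and minima. This is impossible.

**Corollary 1.** *There are CPWL functions with at most $q$ pieces and $k=\mathcal O(\log q)$ linear components such that computing them from their linear components takes $\Omega(q^2/\log^{13}q)$ binary maxima and minima, even if intermediate values are reused.*

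Formula (3) uses fewer than $kq$ such operations. It therefore fails for these functions for every family of at most $q$ pieces, and so does Algorithm 1 of Chen et al. (2022). Theorem 1 also excludes every network with $\mathcal O(kq)$ neurons and polylogarithmic depth and fan-in. It does not exclude dense networks with $\mathcal O(kq)$ neurons. The bounds of Chen et al. (2022) in terms of $k$ alone are unaffected, because they can be obtained from pieces of fixed order.

### 4.2 Proof sketch for the quadratic lower bound

Place the sites of an $m\times m$ grid in convex position, so that the convex hulls of a row and a column meet only at their common site. For any labeling by zeros and ones, take the hull of the ones in each row and the hull of the zeros in each column. Then $2m$ convex sets store $m^2$ bits. This first step is in the spirit of W. Chen et al. (2025).

A continuous function also needs ramps between the two values at every site. Separate ramps would cost $m^2$ pieces. Two further steps allow many sites to share one ramp.

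First, we use four classes of lines. Near a site there are four convex functions $X_1,\dots,X_4$, where $X_a$ increases along the line of class $a$ and decreases along the other three. A site with value $0$ has the ramps $X_1$ and $X_2$, which we continue along the lines of classes $3$ and $4$. A site with value $1$ has the ramps $2-X_3$ and $2-X_4$, which we continue along the lines of classes $2$ and $1$. This cyclic assignment keeps the continuations from obstructing each other.

Second, we take a product of $d$ copies of the configuration, as in the usual tensor power trick. Every linear component then depends on one factor only. A piece has to be located precisely in a bounded number of factors, and it follows whole lines in all the others. The cost of continuity is paid a bounded number of times, rather than $d$ times. Starting from the affine plane over $\mathbb F_3$, we store $9^d$ bits in $\mathcal O(d^6\,3^d)$ pieces.

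## 5 Broader impact

The number of pieces is often used as a measure of the complexity of a piecewise affine model. Our results show that the memory needed to store such a model, and the pseudo-dimension that governs learning it, can be nearly quadratic in that number. Convex models do not behave this way. Section 4.1 also has a practical consequence: software that converts a piecewise description to max-min form by (3) must first refine the pieces.

## References

N. Alon and S. Smorodinsky. Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. arXiv:2506.17777, 2025.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

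M.-C. Brandenburg, M. Grillo, and C. Hertrich. Decomposition polyhedra of piecewise linear functions. *ICLR*, 2025.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

K.-L. Chen, H. Garudadri, and B. D. Rao. Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*, 2022.

W. Chen, G. Ge, Y. Shu, Z. Wang, and Z. Xu. A Tverberg-type problem of Kalai: Two negative answers to questions of Alon and Smorodinsky, and the power of disjointness. arXiv:2510.20770, 2025.

J. He, L. Li, J. Xu, and C. Zheng. ReLU deep neural networks and linear finite elements. *J. Comput. Math.*, 38, 2020.

C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.

C. Koutschan, B. Moser, A. Ponomarchuk, and J. Schicho. Representing piecewise linear functions by functions with small arity. *Appl. Algebra Eng. Commun. Comput.*, 2023.

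G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beitr. Algebra Geom.*, 43, 2002.

J. M. Tarela and M. V. Martínez. Region configurations for realizability of lattice piecewise-linear models. *Math. Comput. Modelling*, 30, 1999.

J. Xu, T. van den Boom, B. De Schutter, and S. Wang. Irredundant lattice representations of continuous piecewise affine functions. *Automatica*, 70, 2016.

L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001, 2025a.

L. Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025b.

## A Lemmas

### A.1 Webs

**Definition 4.** A *web* in $\mathbb R^D$ consists of a finite set $G$ of *sites*, a point $v_g\in\mathbb R^D$ for each site, and four partitions $\mathcal L_1,\dots,\mathcal L_4$ of $G$, each with at least two parts. The parts of $\mathcal L_b$ are the *lines of class $b$*, and a line always carries its class. We require affine functions $\alpha_{g,a}$ for $g\in G$, $a\in[4]$, and $\delta_\ell$ for each line $\ell$, such that:

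- **(W1)** $\alpha_{g,a}(v_g)=0$ and $\sum_a\alpha_{g,a}\equiv0$.
- **(W2)** If $g\ne g'$ lie on a line of class $b$, then $\alpha_{g,b}(v_{g'})>0$, and $\alpha_{g,a}(v_{g'})<0$ for $a\ne b$.
- **(W3)** $\delta_\ell(v_g)=0$ for $g\in\ell$, and $\delta_\ell(v_g)\ge1$ for $g\notin\ell$.

We put $m=\max_b|\mathcal L_b|$, $\kappa=8D|G|+16m^2$ and $\rho=(2\kappa+1)^{2D}$.

**Lemma 2.** *There is a web with $D=9$, $|G|=9$ and $m=3$. For every $r\ge2$, there is a web with $D=14$, $|G|=r^2$ and $m=2r-1$.*

**Lemma 3.** *For every web and every $d\ge1$, there is a family of CPWL functions $\mathbb R^{dD}\to[0,1]$ that shatters $|G|^d$ points. All linear components come from one list of at most $2d\kappa+2$ affine functions, and each member has at most*
$$
256\,(2\kappa+1)^{10D+1}\,d^6\,m^d
$$
*pieces.*

The rest of Appendix A sets up the proof of Lemma 3.

### A.2 The construction

Choose $\gamma>0$ so small that the negative numbers $\alpha_{g,a}(v_{g'})$ in (W2) remain negative after adding $\gamma\|v_{g'}-v_g\|_\infty$. For $M>0$, define the convex functions
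$$
c_{g,a}(u)=M\big(\alpha_{g,a}(u)+\gamma\|u-v_g\|_\infty\big),\qquad
e_\ell(u)=M\max_{\ell':\,\ell'\cap\ell=\emptyset}\big(\delta_\ell(u)-\delta_{\ell'}(u)+\tfrac12\big).
$$
They are maxima of affine terms, and there are at most $\kappa$ terms in total. Put
$$
B_g=\{u: c_{g,a}(u)\le2\text{ for all }a\in[4]\}.
$$

**Lemma 4.** *Each $B_g$ is compact and convex, and $c_{g,a}\ge M\alpha_{g,a}\ge-6$ on $B_g$. If $M$ is a sufficiently large multiple of $d$, depending on the web, then:*

*(a) if $g\ne g'$ lie on a line of class $b$, then on $B_g$ we have $M\alpha_{g',b}\ge8d$, and $c_{g',a}\le-6$ for $a\ne b$;*

*(b) $e_\ell\le1$ on $B_g$ whenever $g\in\ell$;*

*(c) $e_\ell+e_{\ell'}>4$ everywhere whenever $\ell\cap\ell'=\emptyset$.*

Fix such an $M$. For a line $\ell$ of class $b$, define the concave function
$$
w_\ell=\min\Big\{1,\ \ 2-\max_{g\in\ell,\ a\ne b}c_{g,a},\ \ 2-e_\ell\Big\}.
$$

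We now pass to the product. Write $x=(u_1,\dots,u_d)\in\mathbb R^{dD}$. For $\mathbf g\in G^d$, put $v_{\mathbf g}=(v_{g_1},\dots,v_{g_d})$ and
$$
X_{a,\mathbf g}(x)=\max_{i\in[d]}c_{g_i,a}(u_i),\qquad
B_{\mathbf g}=\prod_iB_{g_i}=\{x:X_{a,\mathbf g}(x)\le2\text{ for all }a\}.
$$
For $S\subseteq G^d$, let $Z(S)$ be the convex hull of the boxes $B_{\mathbf g}$ with $\mathbf g\in S$. It is compact.

A *tube of class $b$* is a product $L=\ell_1\times\dots\times\ell_d\subseteq G^d$ of lines of class $b$. There are at most $4m^d$ tubes. Define
$$
X_{a,L}=\max_{\mathbf g\in L}X_{a,\mathbf g}\quad(a\ne b),\qquad
w_L(x)=\min_iw_{\ell_i}(u_i),\qquad T_L=\{w_L\ge0\}.
$$
The function $X_{a,L}$ is convex, $w_L$ is concave, and $X_{a,L}\le2$ on $T_L$.

For $O\subseteq G^d$ and a tube $L$ of class $b$, put
$$
\varphi_L=\begin{cases}\min_{\mathbf g\in L\cap O}X_{b,\mathbf g},& b\in\{1,2\},\\ X_{b-2,L},& b\in\{3,4\},\end{cases}
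$$
where an empty minimum is $+\infty$. The functions in Lemma 3 are
$$
p_O=\max\Big(0,\ \max_LH_L\Big),\qquad\text{where } H_L=\min(w_L,\varphi_L). \tag{4}
$$

Let $\mathcal F$ consist of the constants $0$ and $1$ and the functions $\lambda(u_i)$ and $2-\lambda(u_i)$, where $i\in[d]$ and $\lambda$ is one of the at most $\kappa$ affine terms above. The function $p_O$ is continuous, takes values in $[0,1]$, and agrees at each point with a member of $\mathcal F$.

**Lemma 5.** *Let $L$ be a tube of class $b$.*

*(a) If $\mathbf g\in L$, then on $B_{\mathbf g}$ we have $X_{a,L}=X_{a,\mathbf g}$ for $a\ne b$, and $w_L=\min(1,2-\max_{a\ne b}X_{a,\mathbf g})\ge0$.*

*(b) If $L'\ne L$ and $x\in T_L\cap T_{L'}$, then the classes of $L$ and $L'$ differ, and $x\in B_{\mathbf g}$ for some $\mathbf g\in L\cap L'$.*

*(c) If $S\subseteq L$ and $\mathbf g\in L\setminus S$, then $X_{b,\mathbf g}>2$ on $Z(S)$.*

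**Lemma 6.** *Let $x\in B_{\mathbf g}$, and let $L_b$ be the tube of class $b$ containing $\mathbf g$. Write $X_a$, $w_b$, $H_b$ for the values of $X_{a,\mathbf g}$, $w_{L_b}$, $H_{L_b}$ at $x$. Every other tube $L$ has $w_L(x)<0$, and for $a\in\{1,2\}$,*
$$
H_{a+2}=\min(w_{a+2},X_a),\qquad
H_a=\begin{cases}\min(w_a,X_a),&\mathbf g\in O,\\ w_a,&\mathbf g\notin O.\end{cases} \tag{5}
$$
*In particular, $p_O(v_{\mathbf g})$ is $0$ for $\mathbf g\in O$ and $1$ otherwise.*

### A.3 Certificates

On $\mathbb R^D$, put $W_b=\max_{\ell\in\mathcal L_b}w_\ell$, and put $Y_\ell=\min_{g\in\ell}c_{g,b}$ for $\ell\in\mathcal L_b$. Since the factors can be optimized independently,
$$
\max_{L\text{ of class }b}w_L(x)=\min_iW_b(u_i),\qquad
\min_{\mathbf g\in L}X_{b,\mathbf g}(x)=\max_iY_{\ell_i}(u_i), \tag{6}
$$
where $L=\ell_1\times\dots\times\ell_d$ has class $b$ in the second identity.

The functions $W_b$ and $Y_\ell$ are built by maxima and minima from at most $2\kappa+1$ affine functions. The hyperplanes on which two of these agree cut $\mathbb R^D$ into at most $\rho$ closed convex *cells*. Every $W_b$ and every $Y_\ell$ is affine on every cell.

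**Definition 5.** Fix $O$, a tube $L$, and $f\in\mathcal F$. The *certificates for class $b$ relative to $(L,f)$* are the following closed convex sets.

- **(C1)** $\{x:u_i\in\mathcal C,\ W_b(u_i)\le f(x)\}$, for any $i\in[d]$ and any cell $\mathcal C$.
- **(C2)** $T_L\cap\{X_{b-2,L}\le f\}$, if $b\in\{3,4\}$ and the class of $L$ is not $b-2$.
- **(C3)** $T_L\cap\{X_{b,L}\le f\}\cap Z(L\cap O)$, if $b\in\{1,2\}$ and the class of $L$ is not $b$.

**Lemma 7.** *If $x$ lies in a certificate for class $b$ relative to $(L,f)$ and $f(x)\ge0$, then $H_{L'}(x)\le f(x)$ for every tube $L'$ of class $b$.*

**Lemma 8.** *For every tube $L$ and every $f\in\mathcal F$, the set $\{H_L\ge f\ge0\}$ is covered by at most $d\rho+1$ closed convex sets on each of which $H_L\ge f$.*

The last lemma is the key step. It says that a single tube certifies the value at any point, even where four tubes meet.

**Lemma 9.** *Let $x\in\mathbb R^{dD}$ and $t=p_O(x)$, and let $f\in\mathcal F$ satisfy $f(x)=t$. There is a tube $L$ such that $x$ lies in a certificate relative to $(L,f)$ for each of the four classes, and such that $H_L(x)=t$ if $t>0$.*

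## B Proofs

### B.1 Proof of Lemma 1

We use the main upper bound of Bartlett et al. (2019). For a fixed ReLU architecture, possibly with skip connections, that has $W$ weights and biases and depth $l$, the signs of the computed functions form a class of VC-dimension $\mathcal O(Wl\log W)$.

Consider networks with $s\,l\le R$, where $2\le R\le N$. Delete edges of weight zero and neurons with no path to the output. Absorb neurons with no incoming edge into the biases of their successors. The remaining graph has at most $s$ edges and at most $s$ hidden neurons, so $W\le2s+1$. There are at most $(n+R+2)^{2R}$ such graphs.

Label each point of $S$ according to whether the output exceeds $1/2$. By the Sauer–Shelah lemma, each graph yields at most $(N+1)^{\mathcal O(R\log R)}$ labelings. The total number is $2^{\mathcal O(R\log^2N)}$, which is at most $2^{N/2}$ when $R$ is a small constant times $N/\log^2N$. A network that differs from $p_O$ by less than $1/2$ on $S$ determines $O$ through its labeling. This proves the first claim.

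For the second claim, delete neurons with no path to the output, and list the position and value of each nonzero parameter. There are at most $((n+R+2)^2Q)^R$ networks of size at most $R$. This is at most $2^{N/2}$ when $R$ is a small constant times $N/\log(QN)$. ∎

### B.2 Proof of Lemma 2

For the first web, let $G=\mathbb F_3^2$ with its four parallel classes of lines, and let the $v_g$ be the standard basis of $\mathbb R^G$. Define the linear function $\alpha_{g,a}$ by its values on this basis. It is $0$ at $v_g$, it is $3$ at the two other sites on the line of class $a$ through $g$, and it is $-1$ at the remaining sites. Every $g'\ne g$ lies on exactly one line through $g$, which gives (W1) and (W2). For (W3), take $\delta_\ell(u)=\sum_{g\notin\ell}u_g$.

For the second web, let $G=[r]^2$, with lines in the directions $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$. Let $v_g\in\mathbb R^{14}$ list the monomials of degrees one to four in the coordinates of $g$. Polynomials in $g$ of degree at most four then correspond linearly to affine functions on $\mathbb R^{14}$.

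Put $E=(x^2-y^2)^2-4x^2y^2$ and
$$
P_{1},P_2=E\pm2(x^4-y^4),\qquad P_3,P_4=-E\pm4xy(x^2+y^2).
$$
These quartic forms sum to zero. Their values on the four directions are, respectively,
$$
(3,-1,-4,-4),\quad(-1,3,-4,-4),\quad(-1,-1,12,-4),\quad(-1,-1,-4,12).
$$
Let $\alpha_{g,a}$ correspond to the polynomial $g'\mapsto P_a(g'-g)$. This gives (W1) and (W2). A line $\ell$ has an equation $\omega(g)=j$, where $\omega$ is one of $y,x,x-y,x+y$ and $j$ is an integer. Let $\delta_\ell$ correspond to $(\omega-j)^2$. This gives (W3). ∎

### B.3 Proof of Lemma 4

By (W1), $\sum_ac_{g,a}(u)=4M\gamma\|u-v_g\|_\infty$. Hence the closed convex set $B_g$ lies within distance $2/(M\gamma)$ of $v_g$. On $B_g$, the four numbers $M\alpha_{g,a}$ are at most $2$ and sum to zero, so each is at least $-6$.

Each of $M\alpha_{g',a}$, $c_{g',a}$ and $e_\ell$ is $M$ times a Lipschitz function that does not depend on $M$. On $B_g$, it therefore differs from its value at $v_g$ by at most a constant depending only on the web.

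In (a), the value of $M\alpha_{g',b}$ at $v_g$ is a fixed positive multiple of $M$, and that of $c_{g',a}$ is a fixed negative multiple of $M$. In (b), we have $e_\ell(v_g)\le-M/2$ by (W3). Finally, $e_\ell+e_{\ell'}\ge M$ for disjoint lines. All claims follow when $M/d$ is large. ∎

### B.4 Proof of Lemma 5

(a) Let $x\in B_{\mathbf g}$ and $a\ne b$. For $g'\in\ell_i\setminus\{g_i\}$, Lemma 4 gives $c_{g',a}(u_i)\le-6\le c_{g_i,a}(u_i)$. Thus $X_{a,L}(x)=X_{a,\mathbf g}(x)$. Lemma 4(b) gives $2-e_{\ell_i}(u_i)\ge1$, and the formula for $w_L$ follows.

(b) For each $i$, both $e_{\ell_i}(u_i)$ and $e_{\ell'_i}(u_i)$ are at most $2$. By Lemma 4(c), the two lines share a site $g_i$. If the classes were equal, the lines would coincide for every $i$, giving $L=L'$. So $L'$ has a class $b'\ne b$. Membership in $T_L$ gives $X_{a,\mathbf g}(x)\le2$ for $a\ne b$, and membership in $T_{L'}$ gives it for $a\ne b'$. Hence $x\in B_{\mathbf g}$.

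(c) Consider the affine function $\Lambda(x)=\sum_iM\alpha_{g_i,b}(u_i)$ on a box $B_{\mathbf g'}$ with $\mathbf g'\in S$. By Lemma 4, its $i$-th term is at least $-6$ if $g'_i=g_i$, and at least $8d$ otherwise. Since $\mathbf g'\ne\mathbf g$, we obtain $\Lambda\ge8d-6(d-1)>2d$. This inequality extends to the convex hull $Z(S)$. There, $X_{b,\mathbf g}\ge\Lambda/d>2$. ∎

### B.5 Proof of Lemma 6

By Lemma 5(a), $x\in T_{L_b}$ for all $b$. By Lemma 5(b), $x$ lies in no other $T_L$. The formula for $H_{a+2}$ follows from Lemma 5(a).

For $\mathbf g'\in L_a\setminus\{\mathbf g\}$, Lemma 5(c) with $S=\{\mathbf g\}$ gives $X_{a,\mathbf g'}(x)>2>w_a$. So only $\mathbf g$ can affect $\min(w_{L_a},\varphi_{L_a})$ at $x$, which proves (5). At $x=v_{\mathbf g}$, all $X_a$ are $0$ and all $w_b$ are $1$. The last claim follows. ∎

### B.6 Proof of Lemma 7

For (C1), identity (6) gives $H_{L'}(x)\le w_{L'}(x)\le W_b(u_i)\le f(x)$.

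For (C2) and (C3), we may assume $x\in T_{L'}$, since otherwise $H_{L'}(x)<0\le f(x)$. If $L'=L$, the certificate is (C2), and $H_L(x)\le X_{b-2,L}(x)\le f(x)$. Otherwise Lemma 5(b) gives $\mathbf g\in L\cap L'$ with $x\in B_{\mathbf g}$.

For (C2), Lemma 5(a) applied to both tubes gives
$$
H_{L'}(x)\le X_{b-2,L'}(x)=X_{b-2,\mathbf g}(x)=X_{b-2,L}(x)\le f(x).
$$

For (C3), we have $x\in Z(L\cap O)\cap B_{\mathbf g}$, so Lemma 5(c) forces $\mathbf g\in O$. Hence
$$
H_{L'}(x)\le X_{b,\mathbf g}(x)=X_{b,L}(x)\le f(x).\qquad ∎
$$

### B.7 Proof of Lemma 8

Let $b$ be the class of $L$. If $b\in\{3,4\}$, then $\varphi_L$ is the maximum of at most $d\kappa\le d\rho$ affine functions $\lambda$. The sets $\{w_L\ge f,\ \lambda\ge f\}$ have the required properties.

If $b\in\{1,2\}$, take the sets
$$
\{x:w_L(x)\ge f(x),\ u_i\in\mathcal C,\ Y_{\ell_i}(u_i)\ge f(x)\}
$$
for all $i\in[d]$ and all cells $\mathcal C$, together with the set $\{w_L\ge f\}\cap Z(L\setminus O)$. All are closed and convex. On those of the first kind, $\varphi_L\ge f$ by (6). On the last, $\varphi_L>2>w_L$ by Lemma 5(c). Thus $H_L\ge f$ on each set.

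Suppose that $H_L(x)\ge f(x)\ge0$ and that $x$ lies in no set of the first kind. By (6), some $\mathbf g\in L$ has $X_{b,\mathbf g}(x)<f(x)\le1$. Since $\varphi_L(x)\ge f(x)$, we have $\mathbf g\notin O$. Since $x\in T_L$, the other three values $X_{a,\mathbf g}(x)$ are at most $2$. Hence $x\in B_{\mathbf g}\subseteq Z(L\setminus O)$, and $x$ lies in the last set. ∎

### B.8 Proof of Lemma 9

Call a class *high* if one of its tubes has $w_L(x)>t$. By (6), each class that is not high has a certificate (C1) containing $x$, for any choice of $L$. If no class is high, take a tube with $H_L(x)=t$ when $t>0$, and any tube when $t=0$.

Now suppose that a tube $L^*$ of class $b$ has $w_{L^*}(x)>t$. Since $H_{L^*}(x)\le t$, we have
$$
x\in T_{L^*},\qquad \varphi_{L^*}(x)\le t<1. \tag{7}
$$

**Case 1: $x$ lies in no box.** By Lemma 5(b), every other tube has $w_L(x)<0$. So $b$ is the only high class, and $t=\max(0,H_{L^*}(x))$. If $b\in\{1,2\}$, then (7) gives $X_{b,\mathbf g}(x)<1$ for some $\mathbf g\in L^*$. Together with $x\in T_{L^*}$, this puts $x$ in $B_{\mathbf g}$, a contradiction. Thus $b\in\{3,4\}$. Take $L=L^*$. By (7), $x$ lies in the certificate (C2) for class $b$.

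In the remaining cases $x\in B_{\mathbf g}$, and we use the notation of Lemma 6. Put $\beta=\min(1,2-\max_aX_a)$. By Lemma 5(a), each $w_j$ is at least $\beta$, and $x\in T_{L_j}$ for all $j$.

**Case 2: $t<\beta$.** If $\mathbf g\notin O$, then $t\ge H_1=w_1\ge\beta$, a contradiction. So $\mathbf g\in O$. All $w_j$ exceed $t$, and (5) gives $H_a=H_{a+2}=X_a\le t$ for $a\in\{1,2\}$. Hence $t=\max(0,X_1,X_2)$.

Choose $a\in\{1,2\}$ with $X_a=\max(X_1,X_2)$, and take $L=L_{a+2}$. Then $H_L(x)=t$ if $t>0$. The class of $L$ is neither $1$ nor $2$, both $X_{1,L}(x)$ and $X_{2,L}(x)$ are at most $t$, and $x\in B_{\mathbf g}\subseteq Z(L\cap O)$. So $x$ lies in (C3) for classes $1$ and $2$, and in (C2) for classes $3$ and $4$.

**Case 3: $t\ge\beta$.** Here $w_b>\beta$. By Lemma 5(a), this means that $X_b>1$ and that $X_b$ is the largest of $X_1,\dots,X_4$. Therefore $w_j=\beta\le t$ for all $j\ne b$, and $b$ is the only high class.

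If $b\in\{1,2\}$, then (5) and $X_b>1$ give $H_b=w_b>t$, a contradiction. So $b=a+2$ with $a\in\{1,2\}$, and $X_a\le t$ by (7). For every $j\ne a$, the point $x$ then lies in the certificate (C2) for class $b$ relative to $(L_j,f)$.

If $t=0$, take any $j\ne a$. If $t>0$, some $H_j$ equals $t$, and we must show that $j\ne a$ can be chosen. Suppose that $H_a=t$.

- If $\mathbf g\in O$, then $t=H_a\le X_a\le t$. Hence $H_b=\min(w_b,X_a)=t$, and we take $j=b$.
- If $\mathbf g\notin O$, then $H_{3-a}=w_{3-a}=\beta=w_a=H_a=t$, and we take $j=3-a$.

In both cases $L=L_j$ has the required properties. ∎

### B.9 Proof of Lemma 3

By Lemma 6, the functions (4) shatter the $|G|^d$ points $v_{\mathbf g}$. Their linear components lie in $\mathcal F$, and $|\mathcal F|\le2d\kappa+2$.

Fix $O$ and a point $x$, and put $t=p_O(x)$. Choose $f\in\mathcal F$ with $f(x)=t$, taking $f\equiv0$ if $t=0$. Let $L$ be the tube given by Lemma 9. Let $P$ be the intersection of the following sets:

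1. the set $\{f\ge0\}$;
2. the four certificates from Lemma 9;
3. if $t>0$, a set from Lemma 8 for $(L,f)$ that contains $x$.

The set $P$ is closed and convex, and it contains $x$. On $P$, Lemma 7 and $f\ge0$ give $p_O\le f$. The reverse inequality follows from Lemma 8 if $t>0$, and from $p_O\ge0$ if $t=0$. So $p_O=f$ on $P$.

The sets $P$ obtained in this way cover $\mathbb R^{dD}$. Each is determined by $L$, by $f$, and by five choices with at most $d\rho+2$ options each. Their number is at most
$$
4m^d\,(2d\kappa+2)\,(d\rho+2)^5\le4m^d\cdot2d(2\kappa+1)\cdot(2d\rho)^5=256\,(2\kappa+1)^{10D+1}d^6m^d.\qquad∎
$$

### B.10 Proof of Theorem 4(a) and (b)

The first web of Lemma 2 gives $9^d$ shattered points in $\mathbb R^{9d}$, with $\mathcal O(d)$ linear components and at most $C_0d^63^d$ pieces, where $C_0$ is an absolute constant. Take the largest $d$ with $C_0d^63^d\le q$. Then $9d\le9\log_3q\le6\log q$. Maximality gives $3^{d+1}>q/(C_0(d+1)^6)$, so $9^d=\Omega(q^2/\log^{12}q)$. This proves (a).

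For (b), put $d=\lfloor n/14\rfloor$ and use the second web, ignoring the remaining coordinates of $\mathbb R^n$. Here $\kappa=\mathcal O(r^2)$ and $10D+1=141$. We obtain $r^{2d}$ shattered points, with $\mathcal O_n(r^2)$ linear components and $\mathcal O_n(r^{d+282})$ pieces. We can therefore take $r=\Theta_n(q^{1/(d+282)})$, and the number of points is $\Omega_n(q^{2-564/(d+282)})$. The claim follows from $d+282\ge n/14$. ∎

### B.11 Proof of Theorem 4(c)

Fix an integer $m\ge2$. We shatter $m^4$ points using $\mathcal O(m^3)$ pieces with disjoint interiors.

**A function with $m$ peaks.** For $u=(\xi,\eta)\in\mathbb R^2$ and $j\in[m]$, put
$$
A_j(u)=1+4(2j\xi-j^2-\eta),\qquad
\Gamma(u)=1+4\min_{0\le i\le m}\big(\eta-(2i+1)\xi+i(i+1)\big).
$$
Let $A=\max_jA_j$ and $\psi=\min(A,\Gamma)$. The function $A$ is convex and $\Gamma$ is concave. The terms $i=j-1$ and $i=j$ give
$$
A_j+\Gamma\le2-4|\xi-j|.
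$$
Hence $\psi\le1$, and $\{\psi>0\}$ is the disjoint union of the open sets
$$
U_j=\{A_j>0,\ \Gamma>0\}\subseteq\{|\xi-j|<\tfrac12\}.
$$
Direct substitution gives $(j,j^2)\in U_j$ and $\psi(j,j^2)=1$.

Cut the plane along the lines $\xi=\frac12,1,\frac32,\dots,m+\frac12$, and cut each strip along $A=\Gamma$. This gives $\mathcal O(m)$ convex *tiles*. On each tile, $A$, $\Gamma$ and $\psi$ are affine and nonconstant. Each tile meets at most one $U_j$.

**The family.** For $x=(u_1,\dots,u_4)\in\mathbb R^8$, put
$$
y_1=\psi(u_1),\quad y_2=1-\psi(u_2),\quad y_3=1-\psi(u_3),\quad y_4=\psi(u_4),
$$
$$
F=\max\big(\min(y_1,y_2),\min(y_2,y_3),\min(y_3,y_4)\big),\qquad F'=\max\big(F,\min(y_1,y_4)\big).
$$
The functions $F$ and $F'$ differ exactly on the open set $\Delta=\{\min(y_1,y_4)>\max(y_2,y_3)\}$.

Since $y_1,y_4\le1$ and $y_2,y_3\ge0$, all four values $\psi(u_a)$ are positive on $\Delta$. So $\Delta$ is the disjoint union of the open sets $\Delta_{\mathbf j}=\Delta\cap\prod_aU_{j_a}$ for $\mathbf j\in[m]^4$.

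For $O\subseteq[m]^4$, let $p_O=F'$ on the sets $\Delta_{\mathbf j}$ with $\mathbf j\notin O$, and let $p_O=F$ elsewhere. This function is continuous, because $F=F'$ on the boundary of each $\Delta_{\mathbf j}$. At the point with $u_a=(j_a,j_a^2)$ for all $a$, we have $F=0$ and $F'=1$. So these $m^4$ points are shattered.

**The pieces.** We disregard the finitely many hyperplanes that contain tile boundaries or ties in the comparisons below. By the definition of $p_O$:

- $p_O=y_1$ exactly when $y_3<y_1<y_2$, or when $\max(y_2,y_3)<y_1<y_4$ and $\mathbf j\notin O$.
- $p_O=y_2$ exactly when $y_4<y_2<y_3$, or when $y_3<y_2<y_1$ and it is not the case that both $y_2<y_4$ and $\mathbf j\notin O$.

Here $\mathbf j$ is the index of the set $\Delta_{\mathbf j}$ containing $x$. We split the first region by comparing $\Gamma(u_2)$ with $1-y_1$, and then $y_4$ with $y_1$. We split the second by comparing $\Gamma(u_4)$ with $y_2$, and then as shown in the table.

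| $p_O$ | Conditions | Blocks whose tile is fixed |
|---|---|---|
| $y_1$ | $y_3<y_1$, $\ \Gamma(u_2)<1-y_1$ | $1,2,3$ |
| $y_1$ | $y_3<y_1$, $\ y_4<y_1$, $\ A(u_2)<1-y_1<\Gamma(u_2)$ | $1,3,4$ |
| $y_1$ | $y_3<y_1<y_4$, $\ 1-y_1<\Gamma(u_2)$, and $A_j(u_2)<1-y_1$ whenever $(j_1,j,j_3,j_4)\in O$ | $1,3,4$ |
| $y_2$ | $y_3<y_2<y_1$, $\ y_2<\Gamma(u_4)$, and $A_j(u_4)<y_2$ whenever $(j_1,j_2,j_3,j)\notin O$ | $1,2,3$ |
| $y_2$ | $y_2<y_3$, $\ A(u_4)<y_2<\Gamma(u_4)$ | $2,3$ |
| $y_2$ | $\Gamma(u_4)<y_2$, $\ \Gamma(u_3)<1-y_2$ | $2,3,4$ |
| $y_2$ | $\Gamma(u_4)<y_2$, $\ y_2<y_1$, $\ 1-y_2<\Gamma(u_3)$ | $1,2,4$ |
| $y_2$ | $\Gamma(u_4)<y_2$, $\ y_1<y_2$, $\ A(u_3)<1-y_2<\Gamma(u_3)$ | $1,2,4$ |

In the third row, $0\le y_3<y_1<y_4\le1$ puts $u_1,u_3,u_4$ in sets $U_{j_1},U_{j_3},U_{j_4}$, and the tiles determine these indices. Since $\Gamma(u_2)>1-y_1>0$, the inequality $A_j(u_2)>1-y_1$ holds exactly when $x\in\Delta_{(j_1,j,j_3,j_4)}$. So this row excludes precisely the points at which $p_O\ne y_1$. The fourth row is justified in the same way.

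In each row, restrict every listed block to the interior of one tile. All functions of those blocks become affine. The other blocks appear only through upper bounds on $A$ or $A_j$ and lower bounds on $\Gamma$. Each row therefore gives $\mathcal O(m^3)$ open convex sets on which $p_O$ is affine.

Reversing the order of the four blocks preserves the construction, up to reindexing $O$. This handles the regions where $p_O=y_4$ and $p_O=y_3$. The resulting open convex sets partition $\mathbb R^8$ up to a null set. Their closures are $\mathcal O(m^3)$ pieces with disjoint interiors. Taking $m=\Theta(q^{1/3})$ proves (c). ∎

### B.12 Proofs of Theorems 1, 2 and 3 and Corollary 1

The three theorems follow by applying Lemma 1 to the three parts of Theorem 4. In Theorem 1, larger dimensions are handled by adding unused inputs, since setting these inputs to zero increases neither $s$ nor $l$. In Theorem 2, the logarithmic factor is absorbed by taking $C>C'$.

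For Corollary 1, let $N$ be the number of shattered points in Theorem 4(a), and let $K=\mathcal O(\log q)$ be the length of the common list of affine functions. At most $(2(R+K)^2)^R$ circuits with $R$ binary maximum or minimum gates can be built on this list. Smaller circuits can be padded to exactly $R$ gates. The count is less than $2^N$ when $R$ is a small constant times $N/\log N$. Hence some $p_O$ needs $\Omega(q^2/\log^{13}q)$ gates. ∎

### B.13 Proof of Proposition 1

Let $\mathcal X_1,\dots,\mathcal X_q$ be nonempty pieces, with repetitions if necessary. Any segment is covered by its intersections with the pieces, which are closed intervals. Hence $p$ is Lipschitz with some constant $\mu$. Put
$$
\underline p_i(x)=\sup_{y\in\mathcal X_i}\big(p(y)-\mu\|x-y\|\big),\qquad
\overline p_j(x)=\inf_{y\in\mathcal X_j}\big(p(y)+\mu\|x-y\|\big).
$$
Since $p$ is affine on each piece, $\underline p_i$ is concave and $\overline p_j$ is convex. They are finite and satisfy $\underline p_i\le p\le\overline p_j$. The first inequality is an equality on $\mathcal X_i$, and the second on $\mathcal X_j$.

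By the separation theorem, there is an affine function $\theta_{ij}$ with $\underline p_i\le\theta_{ij}\le\overline p_j$. Thus $\theta_{ij}\ge p$ on $\mathcal X_i$ and $\theta_{ij}\le p$ on $\mathcal X_j$. If $x\in\mathcal X_r$, then
$$
\min_j\theta_{ij}(x)\le\theta_{ir}(x)\le p(x)\ \text{ for every }i,\qquad\text{and}\qquad\min_j\theta_{rj}(x)\ge p(x).
$$
This proves (2).

Compute the minima and then the maximum by balanced binary trees, as in Lemma 2 of Chen et al. (2022). We use the identities
$$
\max(a,b)=\sigma(b-a)+\sigma(a)-\sigma(-a),\qquad \min(a,b)=-\max(-a,-b),\qquad a=\sigma(a)-\sigma(-a).
$$
This takes $2\lceil\log q\rceil$ hidden layers and $\mathcal O(q^2)$ neurons. Every intermediate value is a combination of at most three neurons. So neurons after the first hidden layer have fan-in at most six, and $s=\mathcal O(nq^2)$.

Finally, (2) expresses $\{(x,t):p(x)>t\}$ as a fixed Boolean combination of $q^2$ half-spaces in $\mathbb R^{n+1}$. On $N$ points, such sets induce at most $(N+1)^{(n+2)q^2}$ subsets. This number is at least $2^N$ only if $N=\mathcal O(nq^2\log q)$. ∎
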